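\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Di}{\mathbb{D}}
\newcommand{\pDi}{\partial\mathbb{D}}
\newcommand{\al}{\alpha}
\newcommand{\T}{\mathbf{T}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\LFT}{\mathrm{LFT}}
\newcommand{\hf}{\mathcal{H}_\infty}
\newcommand{\rhf}{\mathcal{RH}_\infty}
\newcommand{\bhf}{\mathcal{BH}_\infty}
\newcommand{\ba}{\left[\begin{array}}
\newcommand{\ea}{\end{array}\right]}
\DeclareMathOperator{\re}{Re}

\title{\bf From two Riccati solutions to all suboptimal $\hf$ controllers:
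a short proof for general discrete--time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tudor, Oar\u a and Sab\u au parametrized the suboptimal $\hf$ controllers of a
possibly improper discrete--time plant, given by a realization centered on the
unit circle. They assume that the problem is regular and that two descriptor
Riccati equations have negative semidefinite stabilizing solutions. We give a
short self--contained proof of their theorem, using one completion of squares
and the maximum principle. Stability is internal stability, and the second
Riccati equation is centered at the conjugate point. An example shows that the
statement can fail without either convention.
\end{abstract}

\section{INTRODUCTION}

The $\hf$ control problem goes back to Zames \cite{zames}. In its suboptimal
form it asks for every controller that stabilizes a given plant and keeps the
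closed--loop gain below a given level. For regular problems in continuous time,
Doyle, Glover, Khargonekar and Francis \cite{dgkf} described these controllers
by a linear fractional transformation built from two Riccati equations.

Several derivations of that result are available. Time--domain arguments appear
in \cite{tadmor,stoorvogel}, $J$--spectral and chain--scattering methods in
\cite{ggld,kimura}, and textbook accounts in \cite{gl,zdg}. An elementary
derivation of the central controller, starting from the bounded real lemma, is
given in \cite{paj}. A version of that lemma also yields a controller for
continuous--time descriptor systems \cite{wang}.

Discrete--time plants that may be improper or polynomial were treated by Tudor,
Oar\u a and Sab\u au \cite{tos}, by means of realizations centered on the unit
circle. A M\"obius change of variable turns such a realization into a
continuous--time one. The classical proofs therefore offer another route to
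their theorem, and a new proof has to be compared with them as well.

The usual way to obtain \emph{all} controllers is to replace the plant by a
simpler one, repeat this on the dual, and invert the resulting system
\cite{dgkf,stoorvogel,gl,zdg,tos}. The difficulty is to show that a replacement
neither gains nor loses a controller. For this one factors out an auxiliary
system, proves by a Lyapunov and detectability argument that it is inner, and
applies Redheffer's lemma \cite{redheffer,dgkf} or its $J$--lossless
counterpart. The standard proof of that lemma combines the small gain theorem,
a Nyquist or homotopy argument, and a separate check of internal stability. In
\cite{tos} the lemma rests on a bounded real lemma, and through it on the
existence theory for Riccati equations.

This paper keeps the classical order of the reductions and removes all of that
supporting theory. At each point outside the open unit disk we regard the closed
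loop as a finite system of linear equations. The original loop and the reduced
loop then have the same solutions. Stability passes in one direction by a single
inequality. It passes in the other because a certain stable matrix function has
positive real part on the circle, and is therefore invertible outside it. No
inner factor is constructed and no zeros are counted. The states are among the
unknowns, so internal stability requires no further argument.

We obtain in this way the whole of \cite[Theorem 8]{tos}: for a regular problem,
negative semidefinite stabilizing solutions of the two Riccati equations yield a
controller and a parametrization of all controllers. The printed statement needs
one clarification and, for centers other than $1$, one correction; see
Remark~\ref{rem:reading}.

The ingredients are old. Completion of squares and the worst--case disturbance,
which serves here as a test input, come from the game--theoretic treatments
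\cite{tadmor,stoorvogel,gl}. Deducing invertibility from a positive real part is
a classical device, familiar in the theory of $J$--contractive functions
\cite{ad}. The contribution is their combination into a direct proof of the
reduction step, which we have not seen elsewhere.

Section II fixes the notation and Section III states the problem. Section IV
contains the reduction theorem and the parametrization. Two examples follow in
Section V, and conclusions in Section VI. The proofs are in the Appendix.

\section{PRELIMINARIES}

Let $\Di$ be the open unit disk, $\pDi$ the unit circle, and
$\Omega:=(\C\cup\{\infty\})\setminus\Di$. We write $|\cdot|$ for the Euclidean
norm and $^*$ for the conjugate transpose. The rational transfer function
matrices (TFMs) without poles in $\Omega$ form the set $\rhf$. We put
$\|\G\|_\infty:=\max_{z\in\pDi}\|\G(z)\|$ and
$\bhf:=\{\G\in\rhf:\|\G\|_\infty<1\}$.

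The only analytic fact used is the \emph{maximum principle}: the real part of a
scalar $f\in\rhf$ attains its maximum and its minimum over $\Omega$ on $\pDi$.
Applied to $f=b^*\G a$, with constant unit vectors $a,b$, it gives
$\|\G(z)\|\le\|\G\|_\infty$ for $\G\in\rhf$ and $z\in\Omega$.

As in \cite{tos}, fix $\al\in\pDi$ and let $\beta:=\bar\al$, $z_0:=\al/\beta$.
A \emph{realization centered at $z_0$} is a representation
\begin{equation}\label{real}
\G(z)=D+C(zE-A)^{-1}B(\al-\beta z)
=:\ba{c|c}A-zE&B\\\hline C&D\ea_{z_0}.
\end{equation}
All our realizations are \emph{proper}, which means that
\[
M:=\al E-\beta A
\]
is invertible. Then $\G(z_0)=D$. The matrix $E$ may be singular, so $\G$ may
have poles at $\infty$. The \emph{equations of \eqref{real} at $z\in\Omega$} are
$(zE-A)x=(\al-\beta z)Bu$ and $y=Cx+Du$, where $x,u,y$ are complex vectors. To
include $z=\infty$, we always read the first one as
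\begin{equation}\label{state}
Ex+\beta Bu=z^{-1}(Ax+\al Bu),\qquad \infty^{-1}:=0.
\end{equation}

The pencil $A-zE$, and with it the realization, is \emph{stable} if $E-z^{-1}A$
is invertible for all $z\in\Omega$. In that case $x$ and $y$ are linear functions
of $u$ with coefficients in $\rhf$. Every $\G\in\rhf$ has a stable centered
realization: take an ordinary stable realization $(A,B,C,D)$, put $E=I$, and
replace $B,D$ by $\al(z_0I-A)^{-1}B,\ \G(z_0)$.

The \emph{dual} of \eqref{real} is
\[
\G^\dagger(z):=\G(\bar z)^*
=\ba{c|c}A^*-zE^*&C^*\\\hline B^*&D^*\ea_{\bar z_0},
\]
where centering at $\bar z_0$ means that $\al$ and $\beta$ are interchanged.
Duality preserves stability and the norm, and it replaces $M$ by $M^*$.

For a structure $\Sigma=(A-zE,B;\,Q,L,R)$, with $Q=Q^*$ and $R=R^*$ invertible,
the descriptor discrete--time algebraic Riccati equation DDTARE$(\Sigma)$ is
\begin{equation}\label{ricc}
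E^*XE-A^*XA+Q=F^*RF,\qquad F:=-R^{-1}(B^*XM+L^*).
\end{equation}
A Hermitian solution $X$ is \emph{stabilizing} if $\cP[BF]$ is stable, where
\[
\cP[N]:=A-zE+N(\al-\beta z)=(A+\al N)-z(E+\beta N).
\]
All the pencils $\cP[N]$ have the same matrix $M$. Completion of squares takes
the following form.

\begin{lem}\label{lem:square}
Let $X=X^*$ solve \eqref{ricc}, let $x,u$ satisfy \eqref{state} at $z\in\Omega$,
and put $q:=Ax+\al Bu$. Then
\[
(u-Fx)^*R(u-Fx)=x^*Qx+2\re x^*Lu+u^*Ru+(|z|^{-2}-1)\,q^*Xq .
\]
\end{lem}

\section{PROBLEM FORMULATION}

A \emph{plant} is a proper centered realization, of order $n$, of the form
\begin{equation}\label{plant}
\T=\ba{cc}\T_{11}&\T_{12}\\\T_{21}&\T_{22}\ea
=\ba{c|cc}A-zE&B_1&B_2\\\hline C_1&0&D_{12}\\C_2&D_{21}&0\ea_{z_0},
\qquad B:=\ba{cc}B_1&B_2\ea,
\end{equation}
with inputs $u_i\in\C^{m_i}$ and outputs $y_i\in\C^{p_i}$, $i=1,2$. Let a
controller $u_2=\K y_2$ be given by a proper centered realization with data
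$(A_K-zE_K,B_K,C_K,D_K)$ and state $x_K$. A \emph{loop solution} at $z$ is a
common solution of the equations of $\T$ and $\K$ at $z$. Eliminating $u_2$ and
$y_2$ gives the realization
\begin{equation}\label{loop}
\ba{cc|c}
\cP[B_2D_KC_2]&B_2C_K(\al-\beta z)&B_1+B_2D_KD_{21}\\
B_KC_2(\al-\beta z)&A_K-zE_K&B_KD_{21}\\\hline
C_1+D_{12}D_KC_2&D_{12}C_K&D_{12}D_KD_{21}
\ea_{z_0}
\end{equation}
of $\LFT(\T,\K):=\T_{11}+\T_{12}\K(I-\T_{22}\K)^{-1}\T_{21}$. The realization of
$\K$ is \emph{admissible for $\T$} if \eqref{loop} is stable and has norm less
than $1$. Equivalently, the following two conditions hold.
\begin{itemize}
\item[\bf(S)] At every $z\in\Omega$, the only loop solution with $u_1=0$ is zero.
\item[\bf(N)] At every $z\in\pDi$, each nonzero loop solution has $|y_1|<|u_1|$.
\end{itemize}
The dual of \eqref{loop} is the loop formed by $\T^\dagger$ and $\K^\dagger$.
Hence $\K$ is admissible for $\T$ if and only if $\K^\dagger$ is admissible for
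$\T^\dagger$.

The \emph{suboptimal $\hf$ control problem} is to find all TFMs $\K$ that have an
admissible realization. We make one regularity assumption.
\begin{itemize}
\item[\bf(H)] $D_{12}$ has full column rank and $D_{21}$ has full row rank.
\end{itemize}
We write $U:=(D_{12}^*D_{12})^{1/2}$ and $V:=(D_{21}D_{21}^*)^{1/2}$ for the
positive definite square roots.

\begin{rem}\label{rem:hyp}
The rank hypotheses (H$_2$) and (H$_3$) of \cite{tos}, evaluated at the single
point $z_0$, give (H). We make no other use of them. We also do not use the
stabilizability and detectability hypothesis (H$_1$), or minimality of
\eqref{plant}. The zero diagonal blocks in \eqref{plant} are assumed in
\cite{tos} as well.
\end{rem}

\begin{rem}
Working with centered realizations excludes no controller. If a rational $\K$,
possibly improper, stabilizes $\T$ internally, then
$\mathbf W:=\K(I-\T_{22}\K)^{-1}\in\rhf$. Since $\T_{22}(z_0)=0$, the TFM
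$\K=\mathbf W(I+\T_{22}\mathbf W)^{-1}$ has no pole at $z_0$. One may also insist
on minimal controller realizations, because removing an uncontrollable or
unobservable part only removes eigenvalues from the pencil in \eqref{loop}.
\end{rem}

\section{MAIN RESULT}

The first Riccati equation belongs to the structure
\[
\Sigma_c:=\left(A-zE,\ B;\ C_1^*C_1,\ \ba{cc}0&C_1^*D_{12}\ea,\
\ba{cc}-I_{m_1}&0\\0&U^2\ea\right).
\]
A solution $X$ determines
\begin{equation}\label{feedback}
F=\ba{c}F_1\\F_2\ea
=\ba{c}B_1^*XM\\-U^{-2}(D_{12}^*C_1+B_2^*XM)\ea,
\qquad C_F:=C_2+D_{21}F_1,
\end{equation}
and the \emph{reduced plant}
\begin{equation}\label{reduced}
\T_O:=\ba{c|cc}\cP[B_1F_1]&B_1&B_2\\\hline -UF_2&0&U\\C_F&D_{21}&0\ea_{z_0}.
\end{equation}
The next statement is the step usually obtained from Redheffer's lemma. Its
direct proof is the source of the simplification.

\begin{thm}\label{thm:red}
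Let $D_{12}$ have full column rank, and let DDTARE$(\Sigma_c)$ have a stabilizing
solution $X\le0$. Then $\T$ and $\T_O$ have the same admissible controller
realizations.
\end{thm}

The second Riccati equation is the first one written for $\T_O^\dagger$. It is
thus centered at $\bar z_0$, and its structure is
\[
\Sigma_\times:=\left(A^*-zE^*+F_1^*B_1^*(\beta-\al z),\
\ba{c}-UF_2\\C_F\ea^*;\ B_1B_1^*,\ \ba{cc}0&B_1D_{21}^*\ea,\
\ba{cc}-I_{m_2}&0\\0&V^2\ea\right).
\]
By \eqref{feedback}, the two blocks of the feedback associated with a solution
$Z$ are $H^*$ and $B_Z^*$, where
\[
H:=-MZF_2^*U,\qquad B_Z:=-(B_1D_{21}^*+MZC_F^*)V^{-2}.
\]
Taking the dual pencil in the case of $Z$, we see that $X$ and $Z$ are
stabilizing exactly when
\begin{equation}\label{pencils}
\cP[BF]\qquad\text{and}\qquad\cP[B_1F_1-HUF_2+B_ZC_F],
\end{equation}
respectively, are stable.

\begin{thm}[{\cite[Theorem 8]{tos}}]\label{thm:main}
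Let the plant \eqref{plant} satisfy {\rm(H)}. Assume that DDTARE$(\Sigma_c)$ has a
stabilizing solution $X\le0$ and that DDTARE$(\Sigma_\times)$, centered at
$\bar z_0$, has a stabilizing solution $Z\le0$. Then the suboptimal $\hf$ control
problem is solvable. Its solutions are exactly the TFMs $\K=\LFT(\bC,\Q)$, where
$\Q\in\bhf$ has size $m_2\times p_2$ and
\begin{equation}\label{ctrl}
\bC:=\ba{c|cc}
\cP[BF+B_ZC_F]&B_Z&-B_2U^{-1}+MZF_2^*U\\\hline
-F_2&0&U^{-1}\\
V^{-1}C_F&V^{-1}&0
\ea_{z_0}.
\end{equation}
\end{thm}

\begin{rem}\label{rem:reading}
Formula \eqref{ctrl} is formula (14) of \cite{tos}, and (H) follows from the
hypotheses made there. Two conventions should be noted.

First, closed--loop stability means stability of the pencil in \eqref{loop}.
It is not enough that the closed--loop TFM lie in $\rhf$.

Second, \cite{tos} prints $\Sigma_\times$ and its Riccati equation without
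interchanging $\al$ and $\beta$. For $z_0=1$, the center used in its example,
this makes no difference. For other centers the interchange is a correction:
without it the statement is false for $z_0=-1$.

Section V justifies both conventions. We have also corrected three evident
misprints: the exponent of $R$ in the feedback, the size of the identity block
in $\Sigma_\times$, and the size of $\K$.
\end{rem}

\section{NUMERICAL EXAMPLES}

\emph{A polynomial plant.} Take $\al=\beta=1$, $E=0$, $A=1$, and
\[
\T=\ba{c|cc}1&1&2\\\hline -1/2&0&1\\-3&1&0\ea_{1}
=\ba{cc}(1-z)/2&2-z\\4-3z&6-6z\ea .
\]
The Riccati equations are solved by $X=-1$ and $Z=-4$, with $F_1=1$, $F_2=-3/2$,
$C_F=-2$, $H=6$ and $B_Z=7$. The pencils \eqref{pencils} are $2z-1$ and $4z-3$,
so both solutions are stabilizing. For $\Q=0$ we get
\[
\K=\frac{21(z-1)}{2(16z-15)},\qquad
\LFT(\T,\K)=\frac{10(z-1)(6-5z)}{(7z-6)(9z-8)}.
\]
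The closed loop is stable, and its norm $220/221$ is attained at $z=-1$.

\medskip
\emph{The two conventions.} For any center, consider
\[
\T=\ba{c|cc}-z&\beta&0\\\hline 0&0&1\\1&\beta^2&0\ea_{z_0}
=\ba{cc}0&1\\1/z&0\ea .
\]
This realization is minimal and satisfies (H$_1$)--(H$_3$) of \cite{tos}. The
stabilizing solutions are $X=0$ and $Z=-1$, and Theorem~\ref{thm:main} gives
$\K=\Q$. The controller $\K=-z/2$ is not of this form, although its closed--loop
TFM is the constant $-1/2$. It is not internally stabilizing, since its pole at
$\infty$ remains in the loop. So stability of the TFM alone does not suffice.

Now let $\al=j$, so that $z_0=-1$, and omit the interchange of $\al$ and $\beta$.
Then $Z=0$ solves the second equation with the stable pencil $-1-2z$. Formula
\eqref{ctrl} gives $\K=-zQ$ for a constant parameter $Q$, and $Q=1/2$ produces
the nonstabilizing controller just considered.

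\section{CONCLUSIONS}

For a regular problem, negative semidefinite stabilizing solutions of the two
Riccati equations lead to all suboptimal controllers through one reduction,
applied twice, and one rearrangement of linear equations. In the reduction, the
sign of the Riccati solution ensures that no controller is gained, and its
stabilizing property ensures that none is lost. As in \cite{tos}, the necessity
of the Riccati conditions is not considered.

\section*{APPENDIX}

\begin{proof}[\bf Proof of Lemma \ref{lem:square}]
Put $p:=Ex+\beta Bu$. Since $|\al|=|\beta|$, the terms quadratic in $u$ cancel in
$p^*Xp-q^*Xq$. With \eqref{ricc} this gives
\begin{align*}
p^*Xp-q^*Xq&=x^*(E^*XE-A^*XA)x+2\re u^*B^*XMx\\
&=x^*(F^*RF-Q)x-2\re u^*(RF+L^*)x .
\end{align*}
By \eqref{state}, $p=z^{-1}q$, so the left side is $(|z|^{-2}-1)q^*Xq$. Now add
$x^*Qx+2\re x^*Lu+u^*Ru$ to both sides.
\end{proof}

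\begin{proof}[\bf Proof of Theorem \ref{thm:red}]
Put
\[
w:=u_1-F_1x,\qquad v:=U(u_2-F_2x).
\]
This substitution turns the equations of $\T$ for $x$ and $y_2$ into those of
$\T_O$, whose first input is $w$ and whose first output is $v$. For any
controller, the two loops thus have the same solutions.

Apply Lemma~\ref{lem:square} to $\Sigma_c$. Since $X\le0$, every solution of the
plant equations at $z\in\Omega$, with or without a controller, satisfies
\begin{equation}\label{energy}
|y_1|^2-|u_1|^2\le|v|^2-|w|^2,\qquad\text{with equality if }z\in\pDi .
\end{equation}
In particular,
\begin{equation}\label{key}
u_1=0\quad\Longrightarrow\quad|w|\le|v| .
\end{equation}
The equality in \eqref{energy} shows that (N) is the same condition for both
loops. It remains to transfer (S).

\smallskip
\emph{From $\T_O$ to $\T$.} Let $\K$ be admissible for $\T_O$, with closed--loop
norm $\gamma<1$. Take a loop solution at $z\in\Omega$ with $u_1=0$. By
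\eqref{key} and the maximum principle, $|w|\le|v|\le\gamma|w|$. Hence $w=0$, and
the solution is zero by (S) for $\T_O$.

\smallskip
\emph{From $\T$ to $\T_O$.} Let $\K$ be admissible for $\T$. At $z\in\Omega$,
each $u_1$ determines exactly one loop solution, and $w=\Phi(z)u_1$ for a square
matrix $\Phi\in\rhf$. It suffices to show that $\Phi(z)$ is invertible on
$\Omega$, for then $w=0$ forces $u_1=0$.

Fix $a\in\C^{m_1}$. Since $\cP[BF]$ is stable, the equations
\[
(zE-A)x=(\al-\beta z)(BFx+B_1a),\qquad u_1=F_1x+a,\qquad u_2=F_2x
\]
have a unique solution at each $z\in\Omega$, and $u_1=\Psi(z)a$ for a square
matrix $\Psi\in\rhf$ independent of $a$. This is a solution of the plant
equations whose pair $(w,v)$ equals $(a,0)$.

Compare it with the loop solution that has the same $u_1$. For the latter,
$w=\Phi(z)\Psi(z)a$. The difference of the two solves the plant equations with
$u_1=0$ and with the pair $(w-a,v)$. So \eqref{key} and (N) give
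\[
|w-a|\le|v|\le|w|\qquad(z\in\pDi).
\]
Squaring the outer terms, we find
\[
2\re\, a^*\Phi(z)\Psi(z)a\ \ge\ |a|^2
\]
on $\pDi$, and hence on $\Omega$ by the maximum principle. As $a$ is arbitrary,
$\Phi(z)\Psi(z)$ is invertible on $\Omega$. So is its square factor $\Phi(z)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Apply Theorem~\ref{thm:red} to $\T$ with $X$, then to $\T_O^\dagger$ with $Z$,
and dualize back. By \eqref{reduced}, with the feedback blocks $H^*$ and $B_Z^*$
in the second application, $\T$ has the same admissible controller realizations
as
\[
\bS:=\big((\T_O^\dagger)_O\big)^\dagger
=\ba{c|cc}\cP[B_1F_1-HUF_2]&-B_ZV&B_2+HU\\\hline
-UF_2&0&U\\C_F&V&0\ea_{z_0}.
\]
With state $\xi$, inputs $(r,u_2)$ and outputs $(v,y_2)$, the equations of $\bS$
can be written as
\begin{equation}\label{S}
\begin{gathered}
(zE-A)\xi=(\al-\beta z)\big(BF\xi+(B_2U^{-1}+H)v-B_ZVr\big),\\
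u_2=F_2\xi+U^{-1}v,\qquad y_2=C_F\xi+Vr .
\end{gathered}
\end{equation}
Substituting $r=V^{-1}(y_2-C_F\xi)$ shows that \eqref{S} are also the equations
of $\bC$, with state $-\xi$, inputs $(y_2,v)$ and outputs $(u_2,r)$.

If $r=v=0$, the pencil acting on $\xi$ in \eqref{S} is the first one in
\eqref{pencils}. If $u_2=y_2=0$, then $v=-UF_2\xi$ and $Vr=-C_F\xi$, and it is
the second one. Both are stable, so at each $z\in\Omega$
\begin{equation}\label{unique}
\text{a solution of \eqref{S} is determined by $(r,v)$, and also by $(u_2,y_2)$.}
\end{equation}

\smallskip
\emph{Every parameter gives a solution.} Let $\Q\in\bhf$. Realize
$\K=\LFT(\bC,\Q)$ by connecting \eqref{ctrl} to a stable realization of $\Q$, as
in \eqref{loop}. A solution of the loop formed by $\bS$ and $\K$ at $z\in\Omega$
contains two solutions of \eqref{S}, one in $\bS$ and one in $\bC$. They share
$(u_2,y_2)$, so they coincide by \eqref{unique}. Thus the input of $\Q$ is $r$,
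and $v=\Q(z)r$. If $r=0$, then the state of $\Q$ and $v$ vanish, and by
\eqref{unique} so does the whole solution. The loop is therefore stable, and
\begin{equation}\label{inverse}
\LFT\big(\bS,\LFT(\bC,\Q)\big)=\Q .
\end{equation}
Hence $\K$ is admissible for $\bS$, and so for $\T$. The choice $\Q=0$ proves
existence.

\smallskip
\emph{Every solution has a parameter.} Let $\K$ be admissible for $\T$, and so
for $\bS$. Then $\Q:=\LFT(\bS,\K)\in\bhf$. The TFMs $\bS_{12}$ and $\bS_{21}$ are
invertible, since their values at $z_0$ are $U$ and $V$. Consequently
$\LFT(\bS,\K)$ determines $\mathbf W=\K(I-\bS_{22}\K)^{-1}$, and with it
$\K=\mathbf W(I+\bS_{22}\mathbf W)^{-1}$. Comparison with \eqref{inverse} gives
$\K=\LFT(\bC,\Q)$.
\end{proof}

\end{document}
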